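# Asymptotically Optimal Querying of Additive Preferences for Every Budget

Claude

*Autonomous unpublished manuscript*

***Abstract*—An agent that learns its user's additive utility by comparing outcomes can guarantee at most one bit of information per query. Magra, Baarslag and Spreij attain this rate for $n-1$ queries, given $n$ issues, a uniform prior on the weights, and only the best and worst value of each issue. In their setting, we prove that the best guarantee for $k$ queries is $(1-o(1))\min\{k,n(n-1)/2\}$ bits as $n\to\infty$, uniformly in $k$. The ceiling $n(n-1)/2$ is exact for every $n$, because no additive ranking is more probable than a lexicographic one. The asymptotic law extends, with an explicit ceiling, to issues with a bounded number of ranked values of unknown utility. It also extends to log-concave priors that are not extremely concentrated in any direction. Answers are assumed truthful, and the agent's computation is not restricted.**

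## I. Introduction

An agent can only negotiate well for a user whose preferences it knows, and users tolerate a limited number of questions. The questions may be asked during the negotiation [2] or before it. For the second case, Magra, Baarslag and Spreij [1] measure progress by the prior mass of the utilities that remain possible, and seek guarantees that hold for every user.

If the issues are continuous and their value functions are known, comparisons can halve this mass indefinitely [1]. In the realistic setting of [1], the agent knows only the best and worst value of each of the $n$ issues, so it can only compare sums of weights. There, the guarantee of [1] covers $n-1$ queries. This leaves open how much information can be guaranteed, and at what rate.

Related work treats other objectives or richer queries. Polyhedral heuristics are common in conjoint analysis [3], and logarithmic query bounds are known for continuous alternatives [4]. The rankings induced by sums of weights are the representable comparative probability orders [5], [6]. Identifying one can take exponentially many comparisons, since its region can have exponentially many facets [7]. Nearly quadratic bounds are known when differences of sums may be compared [8], and when only the best feasible outcome is sought [9].

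We determine the optimal guarantee asymptotically for every budget $k$. For a bounded number of ranked values per issue and a regular log-concave prior, both defined in section II, it is
$$\bigl(1+O(n^{-1/50})\bigr)\min\{k,B\}\ \text{ bits}.$$
The ceiling $B$ is explicit, and equals $n(n-1)/2$ in the setting of [1]. Subsection III-A proves that $B$ is exact for the uniform prior. Subsection III-B finds nearly halving queries and analyzes the greedy rule of [1]. Subsections III-C and III-D construct the optimal strategy.

The main difficulty is the rate. A cut through the centroid ensures only a $1/e$ split [10], [11], which is worth about $0.66$ bits. Obtaining a split near $1/2$ is the subject of the Kahn–Saks conjecture for posets, studied in [12], [13] and recently proved by Aires [14]. Lemma 3 below is a relative of Komlós's pigeonhole principle [12]. Our items, however, are exponentially many outcomes tied by linear relations, and we do not know that a nearly halving query always exists below the ceiling. We show instead that a vanishing fraction of other queries makes up for its absence.

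## II. The Information Framework

There are $n\ge2$ issues. Issue $i$ has values $0,\dots,m_i-1$, known to be ranked from worst to best, where $m_1\ge\dots\ge m_n\ge2$. Put $d=\sum_i(m_i-1)$. Let $\theta_{i,a}\ge0$ be the unknown utility gained when issue $i$ moves from $a-1$ to $a$. The worst and best outcomes have utilities $0$ and $1$, so $\theta$ lies in the simplex
$$\Delta=\{\theta\in\mathbb R^d:\theta\ge0,\ \mathbf 1\cdot\theta=1\}.$$
This parameter describes both the issue weights and the value functions.

Encode an outcome by $x\in\{0,1\}^d$, with $x_{i,a}=1$ if issue $i$ has value at least $a$. Its utility is $x\cdot\theta$. Let $\Omega$ be the set of outcomes. A *query* is a difference $v$ of two distinct outcomes, and the user truthfully reports whether $v\cdot\theta\ge0$. When all $m_i=2$, this is the query space $\mathcal Q_{n,1}$ of [1].

Let $\Pi$ be a prior on $\Delta$. The parameters consistent with the answers form a convex *posterior set* $K$. The *posterior* is $\mu=\Pi(\cdot\mid K)$. Logarithms have base 2.

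**Definition 1 (Information).** The information gained is $J(K)=-\log\Pi(K)$. The *information potential* of a query [1] is the smaller of the increases in $J$ caused by its two answers. A query is *$\eta$-balanced* if each answer has posterior probability at most $\frac12+\eta$. Its potential is then at least $1-3\eta$.

**Definition 2 (Regular prior).** A prior is *regular* if it has a log-concave density on $\Delta$, and $u\cdot\theta$ has standard deviation at least $2^{-\sqrt d}$ for every unit vector $u\perp\mathbf 1$.

For large $d$, the uniform prior is regular, as is every Dirichlet prior with parameters in $[1,d]$.

Lemma 1 and Theorem 1 hold for all domain sizes. Elsewhere we assume that $\Pi$ is regular, that $m_1\le m$ for a fixed $m$, and that $d$ is sufficiently large. Implied constants depend only on $m$.

We use the following facts. The first two are from [15, Section 5], and the third is [16, Theorem 4.1].

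- **(F1)** Linear images and restrictions to convex sets preserve log-concavity. Let $Y$ be a real variable with a log-concave density and standard deviation $\sigma$. Its density is at most $1/\sigma$, and each side of its mean has probability at least $1/e$. Also $\Pr(|Y|>z\|Y\|_2)\le Ce^{-z/C}$ for an absolute constant $C$.
- **(F2)** A log-concave density on $\mathbb R^p$, $p\ge2$, with mean zero and identity covariance is at most $2^{O(p\log p)}$ everywhere. It is at least $2^{-O(p)}$ within distance $1/9$ of the origin.
- **(F3)** On a convex body in $\mathbb R^p$ with the uniform distribution, a linear function is everywhere within $p+1$ standard deviations of its mean.

By (F2), the density of a regular prior relative to the uniform prior is at most $2^{O(d^{3/2})}$. It is at least $2^{-O(d\log d)}$ within distance $2^{-\sqrt d}/9$ of the prior mean, in the hyperplane of $\Delta$.

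### A. The Optimization Problem

**Problem 1.** For each budget $k$, determine
$$G(k)=\max_{\text{adaptive strategies}}\ \min_{\theta\in\Delta}\ J(K_k(\theta)),$$
where $K_k(\theta)$ is the posterior set after user $\theta$ has answered $k$ queries.

At most $2^k$ posterior sets partition $\Delta$, so $G(k)\le k$. The result of [1] is that $G(k)=k$ for $k\le n-1$, when all $m_i=2$ and $\Pi$ is uniform.

Our answer involves the quantity
$$B=\sum_{l<i}(m_i-1)\log m_l .$$
It satisfies $\binom n2\le B\le d^2/2$, so it has order $d^2$ when $m$ is fixed. For $j=\sum_{l<i}(m_l-1)+a$ with $0\le a\le m_i-1$, define
$$M_j=m_1\cdots m_{i-1}(a+1).$$
This sequence increases from $M_0=1$ to $M_d=|\Omega|$. For binary issues, $M_j=2^j$. The differences $c_j=M_j-M_{j-1}$ consist of $m_i-1$ copies of $m_1\cdots m_{i-1}$ for each $i$. Hence
$$\sum_{j=1}^d\log M_j\ \ge\ \sum_{j=1}^d\log c_j=B. \tag{1}$$

**Lemma 1.** For every subspace $U\subseteq\mathbb R^d$ of codimension $j$, there is $A\subseteq\Omega$ with $|A|\ge M_j$ and $\operatorname{span}(A)\cap U=\{0\}$.

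*Proof.* The $d$ outcomes in which exactly one issue has a nonzero value form a basis of $\mathbb R^d$. Choose $j$ of them that are independent modulo $U$, say $j_i$ from issue $i$. Let $A$ consist of the outcomes that use only the chosen values and $0$. Then $\operatorname{span}(A)\cap U=\{0\}$ and $|A|=\prod_i(j_i+1)$.

The vector $(j_i)$ is majorized by the vector of sum $j$ that fills the capacities $m_1-1,m_2-1,\dots$ in order. Concavity of $\log(1+z)$ therefore gives $|A|\ge M_j$. □

A posterior $\mu$ defines a Euclidean norm on $\mathbb R^d$ by
$$\|v\|_\mu=\bigl(\mathbb E_\mu(v\cdot\theta)^2\bigr)^{1/2}.$$
We write $\operatorname{diam}_\mu$ for diameter in this norm. Always $\operatorname{diam}_\mu\Omega\le1$. Short integer vectors certify that much has been learned.

**Lemma 2.** Let $\mu=\Pi(\cdot\mid K)$. If $f_1,\dots,f_d\in\mathbb Z^d$ are linearly independent and $\|f_j\|_\mu\le\epsilon_j$, then
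$$J(K)\ge\sum_j\log(1/\epsilon_j)-O(d^{3/2}).$$

*Proof.* Let $S$ be the set of $\theta\in K$ with $|f_j\cdot\theta|\le\sqrt{2d}\,\epsilon_j$ for all $j$. Markov's inequality gives $\Pi(S)\ge\Pi(K)/2$.

If $S$ has uniform probability $q$, then $\{\lambda\theta:0\le\lambda\le1,\ \theta\in S\}$ has volume $q/d!$. This set satisfies the same inequalities as $S$, and $|\det(f_1,\dots,f_d)|\ge1$. So $q\le d!\,(8d)^{d/2}\prod_j\epsilon_j$. Finally, $\Pi(S)\le2^{O(d^{3/2})}q$. □

## III. Optimal Querying in Multi-Issue Domains

### A. The Information Ceiling

No strategy can distinguish two users who rank all outcomes alike. The most probable ranking therefore limits every guarantee.

**Theorem 1.** Under the uniform prior, for all $n$ and $m_1\ge\dots\ge m_n$, every strict ranking of $\Omega$ has probability at most $2^{-B}$. Equality holds for the lexicographic ranking with priority order $1,\dots,n$. Consequently, $\max_kG(k)=B$.

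*Proof.* Consider a ranking $x_1\prec\dots\prec x_{M_d}$ of positive probability, so that $x_1=0$ and $x_{M_d}=\mathbf 1$. Its *gaps* are $g_e=x_{e+1}-x_e$, for $e\in E=\{1,\dots,M_d-1\}$. They span $\mathbb R^d$ and sum to $\mathbf 1$. Independent standard exponentials, divided by their sum, are uniform on $\Delta$. The ranking thus has probability
$$\int_{\mathcal C}\exp\Bigl(-\sum_{e\in E}g_e\cdot\theta\Bigr)d\theta,\qquad \mathcal C=\{\theta\in\mathbb R^d:g_e\cdot\theta>0\ \text{for all }e\}. \tag{2}$$

Suppose the gaps indexed by $S\subseteq E$ span a subspace $U$ of dimension $r$. By Lemma 1, the ranking visits at least $M_{d-r}$ cosets of $U$. It can change coset only at a gap outside $S$. Hence $|E|-|S|\ge M_{d-r}-1$, that is,
$$|S|\le M_d-M_{d-r}=c_d+\dots+c_{d-r+1}. \tag{3}$$

For each tuple $(e_1,\dots,e_d)$ whose gaps form a basis, consider the vector in $\mathbb R^E$ with entry $c_j$ at $e_j$ and zeros elsewhere. We claim that the all-ones vector lies in the convex hull of these vectors.

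We use Edmonds's greedy argument [17]. Given $z\in\mathbb R^E$, scan $E$ in nonincreasing order of $z_e$. Keep each gap that is independent of those already kept, and label the kept indices $e_d,e_{d-1},\dots,e_1$. By (3), every initial segment $S$ of the scan receives weight at least $|S|$, with equality for $S=E$. Summation by parts gives $\sum_jc_jz_{e_j}\ge\sum_ez_e$. No linear function therefore separates the all-ones vector from the hull, which proves the claim.

It follows that $\sum_eg_e=\mathbb E\sum_jc_jg_{e_j}$ for some random basis of gaps. By Jensen's inequality, (2) is at most
$$\mathbb E\int_{\{g_{e_j}\cdot\theta>0\ \forall j\}}\exp\Bigl(-\sum_jc_j\,g_{e_j}\cdot\theta\Bigr)d\theta
=\mathbb E\,\frac1{|\det(g_{e_1},\dots,g_{e_d})|\prod_jc_j}\le2^{-B}.$$

In the lexicographic ranking, a gap raises some issue $i$ by one value and drops all later issues from best to worst. There are $d$ distinct gaps, and they form a triangular matrix with unit diagonal. Each gap belonging to issue $i$ occurs $m_1\cdots m_{i-1}$ times. So (2) equals $1/\prod_jc_j=2^{-B}$.

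Lexicographic users show that $G(k)\le B$. Asking every query leaves a single strict ranking or a null set, and so attains $B$. □

**Corollary 1.** For every regular prior, $G(k)\le B+O(d^{3/2})$.

*Proof.* Put $N=\lceil100d\,2^{\sqrt d}\rceil$ and $\epsilon=1/(2N)$. Choose $a\in\Delta\cap N^{-1}\mathbb Z^d$ with every coordinate within $1/N$ of the prior mean. Consider the points $(1-\epsilon)a+\epsilon z$, where $z\in\Delta$ induces the lexicographic ranking.

These points answer every query $v$ alike. If $v\cdot a\ne0$, then $|v\cdot a|\ge1/N$ while $|v\cdot z|\le1$, so $a$ determines the answer. Otherwise the lexicographic ranking determines it.

The points lie within $2^{-\sqrt d}/9$ of the prior mean and have uniform probability $\epsilon^{d-1}2^{-B}$. Their prior mass is therefore at least $2^{-B-O(d^{3/2})}$. □

### B. Nearly Halving Queries

The absence of a balanced query severely restricts the geometry of $\Omega$.

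**Lemma 3.** There is an absolute constant $C_0$ with the following property. Let $0<\eta\le1/4$ and $h=\lceil C_0\eta^{-5}\rceil$. If no query is $\eta$-balanced for $\mu$, then every $A\subseteq\Omega$ with $\operatorname{diam}_\mu A\le r$ is a union of at most $2^h$ sets of diameter at most $r/2$.

*Proof.* We may assume $r>0$. Take a maximal family $x_1,\dots,x_L\in A$ with pairwise distances greater than $r/4$. The balls of radius $r/4$ around these points cover $A$, so it suffices to show that $\log L=O(\eta^{-5})$.

Put $Z_i=4(x_i-x_1)\cdot\theta/r$. Then $\|Z_i\|_2\le4$, and $\|Z_i-Z_j\|_2>1$ for $i\ne j$. Choose a set $S_0$ of at least $L/16$ indices whose means differ by at most $1/2$. For distinct $i,j\in S_0$, the variable $Z_i-Z_j$ has standard deviation at least $1/2$. By (F1), its density is at most $2$.

Divide $[-16/\sqrt\eta,16/\sqrt\eta]$ into intervals of length at most $\eta/16$, and add the two remaining rays. This can be done with $Q=O(\eta^{-3/2})$ bins, which we number from left to right. Let $\beta_i$ be the bin containing $Z_i$. The density bound and Markov's inequality give
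$$\Pr(\beta_i=\beta_j)\le\eta/4+\eta/16<\eta.$$
Since $x_i-x_j$ is not balanced, $|\mathbb E\operatorname{sgn}(Z_i-Z_j)|>2\eta$. Hence $|\mathbb E\operatorname{sgn}(\beta_i-\beta_j)|>\eta$.

Let $\phi_i\in L^2(\mu;\mathbb R^Q)$ be the indicator vector of $\beta_i$. It has norm one. The matrix $T=(\operatorname{sgn}(a-b)/Q)_{a,b}$ acts on this space as a skew-adjoint operator of norm at most one. With $\gamma=\eta/Q$,
$$|\langle\phi_i,T\phi_j\rangle|>\gamma\qquad\text{for distinct }i,j\in S_0. \tag{4}$$

For nonempty $S\subseteq S_0$, let $\phi_S$ be the average of the $\phi_i$ over $S$. We claim that if $|S|\ge2$, then some $S'\subset S$ satisfies
$$|S'|\ge|S|/4,\qquad\|\phi_{S'}\|^2\ge\|\phi_S\|^2+\gamma^2/16. \tag{5}$$
Since $\langle\phi_S,T\phi_S\rangle=0$,
$$\langle\phi_i,T\phi_j\rangle=\langle\phi_i-\phi_S,T\phi_S\rangle+\langle T^*\phi_i,\phi_j-\phi_S\rangle.$$
Either the first term exceeds $\gamma/2$ in absolute value for all $i\in S$, or by (4) there is an $i$ for which the second does so for all $j\ne i$. In both cases, some $\psi$ with $\|\psi\|\le1$ satisfies $|\langle\psi,\phi_j-\phi_S\rangle|>\gamma/2$ for at least $|S|-1$ indices $j\in S$.

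Choose a set $S_1$ of exactly $\lceil|S|/4\rceil$ such indices with a common sign, and put $S_2=S\setminus S_1$. Both sets have size at least $|S|/4$, and $\|\phi_{S_1}-\phi_S\|>\gamma/2$. Thus
$$\sum_{l=1,2}\frac{|S_l|}{|S|}\|\phi_{S_l}\|^2=\|\phi_S\|^2+\sum_{l=1,2}\frac{|S_l|}{|S|}\|\phi_{S_l}-\phi_S\|^2\ge\|\phi_S\|^2+\frac{\gamma^2}{16}.$$
One of the two sets therefore satisfies (5).

Starting from $S_0$, apply (5) until a singleton remains. Since $\|\phi_S\|\le1$, this takes at most $16/\gamma^2=O(\eta^{-5})$ steps. So $L/16\le4^{16/\gamma^2}$. □

**Theorem 2.** There are constants $c,C>0$ such that the following holds for every regular prior, large $d$, and every posterior set $K$.

1. If $0<\eta\le1/4$ and $J(K)\le c\eta^5B-Cd^{3/2}$, then some query is $\eta$-balanced.
2. If $J(K)\le B-Cd^{3/2}$, then some query has information potential at least $0.66$.

*Proof.* In each part, suppose there is no such query. We choose queries $f_d,f_{d-1},\dots,f_1$ in turn. To choose $f_j$, apply Lemma 1 to $U=\operatorname{span}(f_{j+1},\dots,f_d)$. Let $f_j$ be the difference of the two closest points of the resulting set $A$, in the norm $\|\cdot\|_\mu$. These vectors are linearly independent.

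For part 1, put $s=\lceil(\log M_j)/h\rceil-1$. Repeated use of Lemma 3 covers $A$ by at most $2^{hs}<M_j$ sets of diameter at most $2^{-s}$. Hence $\|f_j\|_\mu\le2M_j^{-1/h}$. Lemma 2 and (1) give $J(K)\ge B/h-O(d^{3/2})$, a contradiction for suitable $c$ and $C$.

For part 2, suppose some query $v$ has $|\mathbb E_\mu v\cdot\theta|$ at most $1/d$ times the standard deviation of $v\cdot\theta$. By (F1), both answers have probability at least $1/e-1/d$. Its potential is then $\log\frac e{e-1}-o(1)>0.66$ or more, which we excluded.

So $\|v\|_\mu\le2d\,|\mathbb E_\mu v\cdot\theta|$ for all queries. Two points of $A$ have mean utilities within $2/M_j$ of each other, whence $\|f_j\|_\mu\le4d/M_j$. Lemma 2 and (1) give $J(K)\ge B-O(d^{3/2})$, again a contradiction. □

**Corollary 2.** For a regular prior and large $d$, the greedy rule of [1], which always maximizes the information potential, gains at least $\min\{0.66k,\ B-O(d^{3/2})\}$ bits in $k$ queries from every user. If $k=o(n^2)$, it gains at least $(1-o(1))k$ bits.

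*Proof.* The first claim follows from part 2. For the second, fix $\eta$. For large $n$, part 1 supplies an $\eta$-balanced query whenever $J(K)\le k$. The gain is thus at least $(1-3\eta)k$, and $\eta$ is arbitrary. □

### C. Finding Outcomes of Nearly Equal Utility

Theorem 2 offers either a rate near one or a horizon near $B$. We now obtain both together.

An agent that knew $\theta$ could select a $2^{-s}$ fraction of any set of outcomes with utilities within $2^{-s}$ of each other. We show that our agent can do nearly as well while asking few unbalanced queries. Fix
$$\eta=d^{-1/50},\qquad D=\lceil d^{3/4}\rceil,\qquad t=\lceil4d\log d/D\rceil .$$
Then $h=O(d^{1/10})$ in Lemma 3. From now on, "balanced" means $\eta$-balanced.

Call a posterior *live* if $J(K)\le d^2$. Every procedure below halts as soon as the posterior is not live, since more than $B$ bits have then been gained.

Conditioning can increase $\|v\|_\mu$. To control this, define
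$$\mathcal E_\mu=\{\theta\in\Delta:|v\cdot\theta|\le d^4\|v\|_\mu\ \text{for all }v\in\mathbb R^d\}.$$

**Lemma 4.** Let $\mu'$ be a live posterior obtained from $\mu$ by zero or more further queries.

1. $\mu'(\mathcal E_\mu)\ge0.9$.
2. If $\mu'(|v\cdot\theta|\le b)\ge0.9$, then $\|v\|_{\mu'}\le10b$.

In particular, $\|v\|_{\mu'}\le10d^4\|v\|_\mu$ for every $v$.

*Proof.* Take an orthonormal basis $v_1,\dots,v_d$ for $\|\cdot\|_\mu$. If $|v_j\cdot\theta|\le d^3$ for all $j$, then $\theta\in\mathcal E_\mu$. By (F1), the complement of $\mathcal E_\mu$ has $\mu$-probability at most $Cde^{-d^3/C}$. Passing to $\mu'$ multiplies this by at most $2^{d^2}$, which proves part 1.

For part 2, let $\sigma$ be the standard deviation of $v\cdot\theta$ under $\mu'$. The case $\sigma=0$ is trivial. Otherwise (F1) gives $0.9\le2b/\sigma$. By Chebyshev's inequality, the mean has absolute value at most $b+2\sigma$. Together these bounds give $\|v\|_{\mu'}\le10b$. □

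**Lemma 5.** Let $A\subseteq\Omega$ be nonempty, with diameter at most $r>0$ under the current live posterior. The agent can ask queries so that either the posterior ceases to be live, or it finds $A'\subseteq A$ of diameter at most $d^{11}2^{-t}r$ under the new posterior. All but $O(Dt)$ of the queries are balanced. The set $A'$ satisfies one of the following:

- *(thin case)* $|A'|\ge|A|/(d2^t)$;
- *(thick case)* $|A'|\ge2^{-2ht}|A|$, and the affine dimension of $A'$ is at least $D/2$ smaller than that of $A$.

*Proof.* First ask balanced queries for as long as one exists. Call the resulting posterior $\mu$. Lemma 3 applies to $\mu$, and Lemma 4 gives $\operatorname{diam}_\mu A\le r_1:=10d^4r$.

Let $u$ be the affine dimension of $A$. Choose $b_1,\dots,b_u\in A-A$ spanning a parallelepiped of maximum volume, a barycentric spanner in the sense of [18]. Let $W$ be the matrix with these columns. By Cramer's rule, each $v\in A-A$ equals $W\lambda(v)$ with $\lambda(v)\in[-1,1]^u$.

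Put $\rho=2^{-t}r_1$. Consider the quadratic form $\lambda\mapsto\|W\lambda\|_\mu^2$ on $\mathbb R^u$. Let $F$ be the span of its eigenvectors with eigenvalue greater than $\rho^2$, and let $p=\dim F$. Write $a_v$ for the orthogonal projection of $\lambda(v)$ onto $F$. It is linear in $v$, and its Euclidean length satisfies $|a_v|\le\sqrt d$ for $v\in A-A$.

*Thin case: $p\le D$.* We run a cutting-plane method in $F$. Restricting attention to the wide directions is an idea also used in [19].

Let $y(\theta)$ be the projection of $W^{\mathsf T}\theta$ onto $F$, and put $\varepsilon=d^5\rho$. We have $\|W(\lambda(v)-a_v)\|_\mu\le\rho\sqrt d$ and $\|b_j\|_\mu\le r_1$. So for all $\theta\in\mathcal E_\mu$ and $v\in A-A$,
$$|v\cdot\theta-a_v\cdot y(\theta)|\le\varepsilon,\qquad|y(\theta)|\le2^t\varepsilon. \tag{6}$$

Maintain a convex body $P\subseteq F$, initially the ball of radius $2^{t+1}\varepsilon$ about the origin. Let $\bar y$ denote its current centroid. Suppose some $v\in A-A$ satisfies both of the following:

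- $|a_v\cdot\bar y|\le\varepsilon$;
- the standard deviation of $a_v\cdot y$, for $y$ uniform on $P$, is at least $30\varepsilon$.

Ask $v$, and call it a *repair query*. Change the sign of $v$ if necessary so that the answer implies $v\cdot\theta\ge0$. Replace $P$ by $P\cap\{y:a_v\cdot y\ge-2\varepsilon\}$. Repeat while such a $v$ exists. If $p=0$, nothing is asked.

By (F1), each repair removes at least a fraction $1/e-3/30>1/4$ of the volume of $P$. By (6), if $\theta\in\mathcal E_\mu$ is consistent with the answers, then $P$ contains the ball of radius $\varepsilon/\sqrt d$ about $y(\theta)$. Such a $\theta$ exists while the posterior is live, by Lemma 4. The number of repairs is therefore at most
$$1+p\log_{4/3}(2^{t+1}\sqrt d)=O(Dt).$$

When the repairs end, fix $x_0\in A$. The numbers $a_{x-x_0}\cdot\bar y$, for $x\in A$, have absolute value at most $2^{t+1}\sqrt d\,\varepsilon$. Hence there is a set $A'$ with $|A'|\ge|A|/(d2^t)$ on which they differ by at most $\varepsilon$.

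Every $v\in A'-A'$ satisfies the first condition above, and so fails the second. By (F3) and (6),
$$|v\cdot\theta|\le(30(p+1)+2)\varepsilon$$
for all consistent $\theta\in\mathcal E_\mu$. By Lemma 4, the diameter of $A'$ under the new posterior is at most $10(30p+32)\varepsilon\le d^{11}2^{-t}r$.

*Thick case: $p>D$.* Ask nothing further. Applying Lemma 3 $2t$ times gives a set $A'$ with $|A'|\ge2^{-2ht}|A|$ and
$$\operatorname{diam}_\mu A'\le2^{-2t}r_1=2^{-t}\rho\le d^{11}2^{-t}r.$$
Since $\|v\|_\mu\ge\rho|a_v|$, every $v\in A'-A'$ has $|a_v|\le2^{-t}$. Integrality turns this near-orthogonality to $F$ into a loss of dimension.

Let $u'$ be the affine dimension of $A'$. We may assume $u'>u-p$, as otherwise we are done. Take $u'$ independent vectors $v\in A'-A'$, and let $\Lambda$ have the columns $\lambda(v)$. Both $W$ and $\Lambda$ have operator norm at most $d$.

The projection of $\Lambda$ onto $F$ has norm at most $\sqrt d\,2^{-t}$, and the remainder has rank at most $u-p$. So at least $u'-u+p$ of the $u'$ singular values of $\Lambda$ are at most $\sqrt d\,2^{-t}$.

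The matrix $W\Lambda$ is integral and has full column rank. Its Gram determinant is a positive integer, so the product of its singular values is at least one. Therefore
$$1\le d^{2u'}\,2^{-t(u'-u+p)}.$$
This gives $u'\le u-p+2d\log d/t\le u-D/2$. □

A thick round discards many outcomes, but the loss of dimension makes such rounds rare.

**Lemma 6.** Let $A\subseteq\Omega$ be nonempty and $0\le s\le d$. From any live posterior, the agent can ask balanced queries and $O(d^{7/4})$ repair queries so that either the posterior ceases to be live, or it finds $A'\subseteq A$ with
$$\operatorname{diam}_{\mu'}A'\le2^{-s},\qquad\log|A'|\ge\log|A|-s-O(d^{3/4}),$$
where $\mu'$ is the final posterior.

*Proof.* Start with $r=1$ and apply Lemma 5 for $R=\lceil s/(t-11\log d)\rceil=O(d/t)$ rounds. This gives the required diameter and uses $O(RDt)=O(d^{7/4})$ repairs.

The affine dimension never increases, so at most $2d/D$ rounds are thick. Also $Rt\le s+t+11R\log d$. Hence
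$$\log\frac{|A|}{|A'|}\le R(t+\log d)+\frac{2d}D\,2ht\le s+t+12R\log d+\frac{4htd}D.$$
Here $t=O(d^{1/4}\log d)$, $R\log d=O(D)$, and $htd/D=O(d^{3/5}\log d)$. □

### D. An Asymptotically Optimal Algorithm

Algorithm 1 uses Lemma 6 to collect the short vectors required by Lemma 2. Put $w=\lceil d^{7/8}\rceil$.

**Algorithm 1** (halts early if the posterior ceases to be live)

1. Set $j\leftarrow d$.
2. While $\log M_j\ge2w$:
   - Take $A$ from Lemma 1 for $U=\operatorname{span}(f_{j+1},\dots,f_d)$.
   - Run the procedure of Lemma 6 on $A$ with $s=\log M_j-2w$, obtaining $A'$.
   - Choose independent vectors $f_j,\dots,f_{j-w+1}\in A'-A'$.
   - Set $j\leftarrow j-w$.
3. Complete the basis with standard unit vectors $f_1,\dots,f_j$.

**Theorem 3.** Fix $m$. For all sufficiently large $n$, every domain with $n$ issues of at most $m$ ranked values each, every regular prior, and every $k\ge1$,
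$$G(k)=\bigl(1+O(n^{-1/50})\bigr)\min\{k,B\}.$$
The implied constant depends only on $m$. Algorithm 1 attains this guarantee for all $k$ simultaneously.

*Proof.* Note that $n\le d\le mn$. The upper bound follows from $G(k)\le k$ and Corollary 1. For the lower bound, fix any user.

*The algorithm is well defined.* Lemma 6 gives $\log|A'|\ge2w-O(d^{3/4})\ge w$. An affine subspace of dimension $u$ projects injectively onto some $u$ coordinates, so it contains at most $2^u$ points of $\{0,1\}^d$. Hence $A'-A'$ contains $w$ independent vectors. They are independent of the earlier ones because $\operatorname{span}(A)\cap U=\{0\}$.

There are at most $d/w$ passes through the loop. The total number of repair queries is thus $O(d^{15/8})$.

*The algorithm reaches the ceiling.* If it halts early, then $J>d^2\ge B$. Otherwise, consider a vector $f_i$ chosen in the pass with index $j\ge i$. When chosen, it has norm at most $2^{2w}/M_j\le2^{2w}/M_i$. The unit vectors of step 3 obey the same bound, since their norms are at most $1$ and $M_i<2^{2w}$.

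By Lemma 4, these norms grow by a factor of at most $10d^4$ before the algorithm ends. Lemma 2 and (1) then give
$$J\ge\sum_i\log M_i-2wd-O(d^{3/2})\ge B-O(d^{15/8})=\bigl(1-O(d^{-1/8})\bigr)B.$$
This proves the lower bound whenever the algorithm has halted within $k$ queries.

*The rate is close to one throughout.* Suppose $k$ queries have been asked, of which $k'$ were repairs, and let $J$ be the current information. The other queries were balanced, so
$$J\ge(1-3\eta)(k-k'). \tag{7}$$
If $k'=0$, we are done. If $k'>0$, some earlier posterior had no balanced query. By Theorem 2,
$$J\ge c\eta^5B-Cd^{3/2}\ge c'd^{19/10}$$
for a constant $c'>0$. Consequently $k'=O(d^{15/8})=O(d^{-1/40})J$. Substituting in (7) yields
$$J\ge\bigl(1-3\eta-O(d^{-1/40})\bigr)k=\bigl(1-O(d^{-1/50})\bigr)k.\qquad\square$$

Theorems 1 and 3 together answer the question left by [1].

**Corollary 3.** For the uniform prior on $n$ issue weights and the query space $\mathcal Q_{n,1}$, uniformly in $k$,
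$$\bigl(1-O(n^{-1/50})\bigr)\min\Bigl\{k,\binom n2\Bigr\}\ \le\ G(k)\ \le\ \min\Bigl\{k,\binom n2\Bigr\}.$$

## IV. Conclusion and Discussion

We have determined, to first order and for every budget, how much uncertainty an agent can be sure to remove by comparing outcomes. In the setting of [1], the rate of one bit per query persists asymptotically for $n(n-1)/2$ queries. Lexicographic users then prevent any stronger guarantee. The same law holds, with ceiling $B$, for unknown value functions on boundedly many ranked values and for all regular priors.

The results have limits. Our queries are nearly halving, whereas the $n-1$ queries of [1] halve exactly. Theorem 1 is exact at every size, but the error term in Theorem 3 is informative only for very large domains, and we have not optimized it. The guarantee concerns posterior mass and does not by itself bound regret in a negotiation. Algorithm 1 also searches exponentially many outcomes. Finding outcomes of nearly equal utility is a form of number balancing, which is hard at high precision under lattice assumptions [20], so we do not expect a polynomial-time version for the longest budgets.

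It remains open whether the repair queries are needed. Corollary 2 shows that the plain greedy rule is asymptotically optimal for $o(n^2)$ queries and approaches the ceiling at a rate of at least $0.66$ bits per query. We do not know whether its rate stays close to one all the way.
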